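# Guillotine constraints in strip packing: a tight square-root bound on the extra height

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a constant factor, how much material guillotine constraints can cost on a long roll. We consider strip packing without rotation, with item heights at most 1, and denote by $H$ the optimal height without guillotine constraints. For every large $H$, we first construct an instance in which every guillotine pattern, whatever its number of stages, has height at least $H+\sqrt H/500$. We then give a polynomial algorithm that always builds a guillotine pattern of height $H+O(\sqrt H+1)$. This also improves $H+O(\sqrt{H\log H})$, the best polynomial-time guarantee known to us for strip packing without guillotine constraints. Our guarantee holds relative to the Gilmore–Gomory linear programming bound. Finally, we show that even without guillotine constraints the optimum can exceed that bound by $H^{1/2-\varepsilon}$, for every $\varepsilon>0$.

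*Keywords:* Cutting stock; Strip packing; Guillotine pattern; Approximation algorithm; Integrality gap

## 1. Introduction

Paper, sheet metal and textiles are supplied in rolls, from which rectangular items must be cut with as little length as possible. This is the strip packing problem. Two restrictions are common:

- The items may not be rotated. We assume this throughout.
- The machine can only make guillotine cuts, which run straight across the piece being cut.

Ben Messaoud, Chu and Espinouse [3] characterized guillotine patterns and derived a mixed integer program for guillotine strip packing. They observed that its linear relaxation is very weak. They also proposed, as further work, to correct non-guillotine patterns into guillotine ones. Two quantitative questions follow. How much extra material can such a correction require? How accurately can a tractable linear program estimate the guillotine optimum?

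Correction can be very costly in other settings. If the items may not move, guillotine cuts save only a fraction $\Theta(1/\log^*n)$ of $n$ items in the worst case (Gajjala et al. [7]). If they may move but are cut from sheets, the number of sheets can grow by a factor close to $4/3$ (see Khan and Sharma [14]). On a long roll the relative loss tends to zero, and the question is at what rate.

Let all item heights be at most 1, and let $H$ be the optimal height without guillotine constraints. Kenyon and Rémila [12] compute a guillotine pattern of height $(1+\varepsilon)H+O(1/\varepsilon^2)$. Bougeret et al. [4] and Sviridenko [18] reduced the additive term for strip packing to $O(\varepsilon^{-1}\log\varepsilon^{-1})$, which gives height $H+O(\sqrt{H\log H})$. We know of no later improvement, and of no lower bound on the loss that grows polynomially with $H$.

In this paper we prove that the worst-case loss is $\Theta(\sqrt H)$. There are three results.

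- Guillotine constraints can cost $\sqrt H/500$, for every $H\ge576$ (Theorem 1).
- A guillotine pattern of height $\mathrm{LP}+O(\sqrt{\mathrm{LP}}+1)$ can be found in polynomial time, where $\mathrm{LP}\le H$ is the Gilmore–Gomory bound (Theorem 2). The same algorithm is an approximation scheme with additive term $O(1/\varepsilon)$. This order is optimal for any method that outputs guillotine patterns and is compared with $H$.
- Dropping guillotine constraints does not improve the exponent relative to LP: the difference $H-\mathrm{LP}$ can reach $\mathrm{LP}^{1/2-\varepsilon}$ (Theorem 3).

The constants are not optimized, and the results are informative only when the roll is long compared with the items. The two lower bounds concern the existence of patterns. They are not statements of computational hardness.

Section 2 fixes the notation. Section 3 proves the lower bound for guillotine patterns, and Section 4 presents the algorithm. Section 5 studies the linear programming bound, and Section 6 concludes.

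## 2. Definitions and notations

An instance consists of a strip of width $W$ and $n$ items. Item $i$ has width $w_i\in(0,W]$ and height $h_i>0$. We write $h$ for the largest height and $S$ for the total area of the items. When algorithms are discussed, the data are rational.

A *pattern* places all items in the strip, with sides parallel to its edges and with disjoint interiors. The *waste* of a region is the part of its area not covered by items.

**Definition 1.** A pattern is a *guillotine pattern* if it has at most one item, or if some horizontal or vertical line that crosses no item divides it into two nonempty guillotine patterns.

In a guillotine pattern, any set of at least two items can be divided by a horizontal or vertical line crossing none of them: take the first cut that separates two of them. This is the necessary part of the characterization in [3].

We denote by OPT the least height of a pattern and by GOPT the least height of a guillotine pattern.

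**Definition 2.** A *layer* has a positive height and contains a multiset of items of total width at most $W$. Each occurrence of an item in a layer is a *slice*, which has the width of the item and the height of the layer. A *fractional pattern* is a finite list of layers in which the slices of each item $i$ have total height $h_i$. The least total height of a fractional pattern is denoted by LP.

This is the linear program of Gilmore and Gomory [8], with heights as demands. Cutting a pattern along the top and bottom of every item gives a fractional pattern. So does using, for each $i$, a layer of $\lfloor W/w_i\rfloor$ copies of item $i$. Hence

$$S/W\le \mathrm{LP}\le\mathrm{OPT}\le\mathrm{GOPT},\qquad \mathrm{LP}\le 2S/W. \tag{1}$$

We use three known facts.

- **(F1)** The shelf algorithm Next-Fit Decreasing Height (NFDH) builds a guillotine pattern of height at most $2S/W+h$ [5].
- **(F2)** A fractional pattern of height at most $(1+\varepsilon)\mathrm{LP}$ can be computed in time polynomial in the input size and $1/\varepsilon$ [11,16].
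- **(F3)** A nonnegative combination of vectors in $\mathbb Q^d$ can be rewritten, in polynomial time, as a nonnegative combination of at most $d$ of them (Carathéodory's theorem).

## 3. A lower bound on the loss due to guillotine constraints

We build a pattern of two columns whose common boundary drifts slowly to the right. The items of the two columns have slightly different heights. A guillotine pattern must be divided into blocks. Tall blocks lose material because of the drift, and short blocks lose material because the columns end at different heights.

**Theorem 1.** *For every $H\ge576$ there is an instance with $h=1$ such that*

$$\mathrm{LP}=\mathrm{OPT}=H\qquad\text{and}\qquad \mathrm{GOPT}\ge H+\sqrt H/500 .$$

**Proof.** We use integer dimensions and rescale at the end. Let $p=\lfloor\sqrt H\rfloor\ge24$, $L=p^2(p+1)$ and $W=20L$. The items are

- $A_i$, for $0\le i<p^2$, of height $p+1$ and width $12L+i(p+1)$;
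- $B_j$, for $1\le j\le p(p+1)$, of height $p$ and width $8L-jp$.

The $A$-items have widths in $[12L,13L)$ and the $B$-items have widths in $[7L,8L)$. Each kind has total height $L$. Summing the areas gives

$$S=20L^2-L(2p+1)/2. \tag{2}$$

Stack the $A$-items in order along the left edge and the $B$-items in order along the right edge. If a horizontal line crosses both $A_i$ and $B_j$, then $i(p+1)<jp$, so their widths sum to less than $W$. This is therefore a pattern of height $L$. No layer contains two $A$-slices, so $\mathrm{LP}=\mathrm{OPT}=L$.

Now take any guillotine pattern and project the interiors of its items on the vertical axis. The union of the projections consists of disjoint open intervals. The items of one such interval form a *block*, whose height $T$ is the length of the interval. We claim that

$$WT-(\text{area of the items of the block})\ \ge\ \frac{LT}{12p}. \tag{3}$$

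A block with one item has waste at least $7LT$. A block with several items cannot be divided horizontally, so a vertical line divides it into two nonempty sides. Each side has width between $7L$ and $13L$, so no two items of the same side are crossed by one horizontal line. The waste of a side of width $x$ is

$$x\Big(T-\sum h_i\Big)+\sum(x-w_i)h_i,$$

where the sums run over its items. All terms are nonnegative.

Choose a side of width at most $10L$. It contains only $B$-items, say $j\ge1$ of them. If $T\ge2jp$, its waste is at least $7LT/2$. So assume $T<2jp$.

*Case 1: $2j\ge p+2$.* The $j$ widths are distinct and differ by multiples of $p$. The waste of this side is thus at least

$$p^2\,\frac{j(j-1)}2\ \ge\ \frac{p^3j}{4}\ >\ \frac{p^2T}{8}\ \ge\ \frac{LT}{12p}.$$

*Case 2: $2j\le p+1$.* Then $T<p(p+1)$. We examine the other side.

- If it contains no $A$-item, the waste of the block is at least $4LT$.
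- If it contains both kinds of items, its width is at least $12L$. One $B$-item then causes a waste of at least $4Lp>4LT/(p+1)$.
- If it consists of $i\ge1$ $A$-items, the items of the two sides have total heights $i(p+1)$ and $jp$. These differ by at least $j$ when $i\ge j$, and by at least $p+1-j\ge j$ when $i\le j-1$. One side therefore has waste at least $7Lj>7LT/(2p)$.

This proves (3).

The heights of the blocks sum to at least $L$, because of the $A$-items. Summing (3) over the blocks and using (2), we find that this sum is at least

$$\frac SW+\frac{L}{240p}\ \ge\ L-\frac{p+1}{20}+\frac{p(p+1)}{240}\ \ge\ L+\frac{p(p+1)}{480}.$$

Divide all heights by $p+1$. Then $h=1$, $\mathrm{OPT}=p^2$ and $\mathrm{GOPT}\ge p^2+p/480$.

Finally, add items of width $W$ and height at most 1, with total height $H-p^2$. Each of them forms a block by itself, so LP, OPT and the lower bound on GOPT all increase by $H-p^2$. Since $p\ge\frac{24}{25}\sqrt H$, the theorem follows. □

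Taking $H=(1000\varepsilon)^{-2}$ gives the following consequence.

**Corollary 1.** *For every $0<\varepsilon\le10^{-5}$ there is an instance with $h=1$ such that $\mathrm{GOPT}\ge(1+\varepsilon)\mathrm{OPT}+10^{-6}/\varepsilon$.*

## 4. NSP: An algorithm for guillotine pattern construction

In this section we present an algorithm called NSP (nested slot packing), which matches Theorem 1 up to a constant factor.

Its starting point is the method of Kenyon and Rémila [12]: round the widths to few types, find a fractional pattern with as few layers as there are types, and lose one unit of height per layer. Rounding with relative loss $1/M$ by geometric grouping [11] may need about $M$ types in each of about $\log M$ ranges of widths. This is the source of the logarithm in [4,18].

NSP gathers slices of width about $2^{-j}$ into containers of width about $2^{-j/2}$. A container is closed as soon as it reaches a fixed threshold, so the containers have nearly equal widths and can be rounded to few types. Their contents still have many types, but a change of contents wastes only the width of a container, instead of the width of the strip. Both losses decrease geometrically with $j$.

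The grouping operation below is that of Fernandez de la Vega and Lueker [6]. Containers of small items were used in one-dimensional bin packing, for a different rounding argument, by Hoberg and Rothvoss [9].

We scale the instance so that $W=h=1$ and fix an integer $M\ge4$. For $j\ge0$ let

$$c_j=2^{-j/2},\qquad r_j=\lceil 2^{-j/4}M\rceil .$$

An item or slice belongs to *class* $j$ if its width lies in $(c_j^2/2,\,c_j^2]$. Empty classes and empty families are ignored.

To *divide a family of objects into $g$ groups* means to sort them by nonincreasing width and to cut the list into $g$ consecutive groups of equal total height. When an object must be split for this purpose, its whole layer is split horizontally. Every object of group $k+1$ is at most as wide as every object of group $k$.

The algorithm is as follows.

1. **Bundles.** Sort the items of width less than $1/M$ by nonincreasing height. Place them side by side in bundles, closing a bundle as soon as its width reaches $1/M$. Pad the last bundle to width $1/M$ if necessary. From now on, treat the bounding rectangle of each bundle as one item.

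2. **Linear program.** Apply (F2) to the new instance with $\varepsilon=1/M$. Let $F$ be the height of the fractional pattern obtained.

3. **Slice types.** For each class $j$, order its items by nonincreasing width and lay their heights end to end on an interval $[0,M\ell_j)$. This defines $\ell_j$. Divide the slices of the class into $M$ groups, following the same order of items. Shrink the slices of group $k$ to the least width $t_{jk}$ in that group, and say that they have *type* $(j,k)$. For $0\le k<M$, let *batch* $(j,k)$ consist of the items whose interval starts in $[k\ell_j,(k+1)\ell_j)$.

4. **Containers.** In each layer and for each $j$, gather the slices of class $j$ into containers, closing a container as soon as its width reaches $c_j$. These containers are *full*. The remaining slices of class $j$ in the layer, if any, form one *partial* container.

5. **Slots and fillings.** For each $j$, treat the full and the partial containers as two families, and divide each family into $r_j$ groups.
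   - (a) Replace every container by an empty *slot*, whose width is the least width in its group. Each group defines one slot type.
   - (b) For $1\le k<r_j$, assign the contents of the containers of group $k+1$ to the slot type of group $k$.
   - (c) From each full container of group 1, discard the slice added last. Assign what remains to the slot type of group $r_j$ of that family.
   - (d) Discard the contents of the partial containers of group 1.

   An assigned multiset of slices, together with its height and its slot type, is a *filling*.

6. **Reduction.** Let $R$ be the number of slot types. Using (F3), keep at most $R+1$ layers, with new heights, so that $F$ and the total height of the slots of each type are unchanged. Likewise, for each $j$, keep at most $M+2r_j$ fillings of class $j$. Choose their heights so that the total height assigned to each slot type, and the total height of the slices of each type, are unchanged.

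7. **Layout.** Stack the layers, with their slots side by side. For each slot type, place its fillings one after another in its slots, from bottom to top, splitting a filling horizontally when a slot is exhausted. The part of a slot taken by one filling is a *cell*. The slices of the filling, side by side, are the *columns* of the cell.

8. **Placement.** For each $j$ and $1\le k<M$, stack the items of batch $(j,k)$ in the columns of type $(j,k)$. Move to the next column whenever the next item does not fit. Pack all unplaced items, including the batches $(j,0)$, above height $F$ with NFDH.

**Theorem 2.** *For every instance and every integer $M\ge4$, algorithm NSP builds a guillotine pattern of height at most*

$$\Big(1+\frac{81}{M}\Big)\mathrm{LP}+105\,Mh, \tag{4}$$

*in time polynomial in the input size and $M$. With $M=\max\{4,\lceil\sqrt{S/(Wh)}\,\rceil\}$, the time is polynomial and the height is at most*

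$$\mathrm{LP}+220\sqrt{h\cdot\mathrm{LP}}+420\,h. \tag{5}$$

**Proof.** Let $W=h=1$.

*Feasibility.* Steps 3 and 5 only decrease widths within layers, so the slots of each layer fit side by side.

Each filling fits the width of its slot type. In Step 5(b), this follows from the sorting. In Step 5(c), the remaining slices have total width less than $c_j$, while every slot that replaced a full container has width at least $c_j$. The groups of a family have equal heights, so the fillings of a slot type have total height at most that of its slots. Step 6 preserves these totals. Hence Step 7 can be carried out.

For $k\ge1$, the items of batch $(j,k)$ come after all slices of group $k$ in the order of Step 3. Their widths are therefore at most $t_{jk}$, and they fit the width of their columns.

Alternating horizontal and vertical cuts produce, in turn, the layers, slots, cells, columns, items or bundles, and members of bundles. By (F1), the part above height $F$ is also a guillotine pattern. The result is a guillotine pattern with at most six stages, followed by trimming.

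*The height $F$.* Every bundle has width less than $2/M$. Let $b_1\ge b_2\ge\cdots$ be the heights of the bundles, followed by 0. All items of bundle $k$ have height at least $b_{k+1}$, so the waste inside it is at most $(2/M)(b_k-b_{k+1})$. The new instance thus has area $S'\le S+2/M$.

Take an optimal fractional pattern of the original instance and remove the slices of the bundled items. While some bundle is not fully covered and some layer has free width at least $2/M$, add a slice of that bundle to that layer, splitting the layer if less than its full height is needed. This process is finite, since a layer holds at most $M$ slices and a split occurs only when a bundle is completed.

If all bundles become covered, the height is still LP. Otherwise, cover the rest of each bundle with a layer containing as many copies of it as fit. Every layer then has free width less than $2/M$, so the total height is at most $S'/(1-2/M)$. In both cases the height is at most $(1+4/M)\mathrm{LP}+1$. Therefore

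$$F\le(1+6/M)\mathrm{LP}+2. \tag{6}$$

It remains to bound the area left to NFDH. We use $\sum_j2^{-j/4}<6.3$, $\sum_jc_j<3.5$ and $\sum_jc_j^2\le2$. A nonempty class has $2^j\le M$, so $r_j\le 2\cdot2^{-j/4}M$. Also $r_j\le M$.

*Discarded slices.* The full containers of class $j$ have width at least $c_j$, hence total height at most $F/c_j$. Step 5(c) discards a slice of width at most $c_j^2$ from a fraction $1/r_j$ of this height. The discarded area is at most $c_jF/r_j$.

A layer has at most one partial container of class $j$, and its width is less than $c_j$. So Step 5(d) also discards an area of at most $c_jF/r_j$. The total discarded area $E$ satisfies

$$E\le\sum_j\frac{2c_jF}{r_j}\le\frac{2F}{M}\sum_j2^{-j/4}\le\frac{13F}{M}. \tag{7}$$

*Columns.* Let $V$ be the sum of the widths of all columns. It is at most the sum of the widths of all cells. For each slot type, the number of cells is at most the number of slots plus the number of fillings.

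After Step 6, the widths of all slots sum to at most $R+1$, and $R\le2\sum_jr_j\le25.2M$. Class $j$ has at most $3M$ fillings, and its slots have width at most $c_j+c_j^2\le2c_j$. Hence

$$V\le25.2M+1+6M\sum_jc_j\le47M. \tag{8}$$

*Unplaced items.* Each batch of class $j$ has total height at most $\ell_j+1$. For $k\ge1$, let $\nu_{jk}$ be the number of columns of type $(j,k)$, and let $e_{jk}$ be the total height of the discarded slices of that type. These columns have total height $\ell_j-e_{jk}$.

If some item of batch $(j,k)$ is unplaced, each of these columns has unused height less than 1. So the unplaced items of the batch have total height at most $1+e_{jk}+\nu_{jk}$. Multiply by $t_{jk}\le c_j^2$, sum, and add the batches $(j,0)$. The unplaced area $A$ satisfies

$$A\le\sum_jc_j^2\ell_j+M\sum_jc_j^2+E+V.$$

The items of class $j$ have area at least $c_j^2M\ell_j/2$, and all items together have area at most $F$. The first sum is therefore at most $2F/M$. With (7) and (8),

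$$A\le 15F/M+49M.$$

By (F1), the pattern has height at most $F+2A+1\le(1+30/M)F+100M$. Substituting (6) and using $M\ge4$ gives (4).

For the stated choice of $M$, relation (1) gives $\sqrt{\mathrm{LP}/2}\le M\le\sqrt{\mathrm{LP}}+4$. This yields (5).

*Running time.* Step 2 returns polynomially many layers, each with at most $M$ slices. Each group boundary in Steps 3 and 5 adds at most one layer. The rest consists of sorting, scanning and (F3). The stated choice of $M$ is at most $\sqrt n+4$, because $S\le n$. □

In particular, any pattern of height $H$ can be corrected, in polynomial time and by rearranging its items, into a guillotine pattern of height $H+O(\sqrt{Hh})$. Theorems 1 and 2 together determine the order of the worst-case loss.

**Corollary 2.** *Let $G(H)$ be the supremum of $\mathrm{GOPT}-\mathrm{OPT}$ over all instances with $h\le1$ and $\mathrm{OPT}=H$. For every $H\ge576$,*

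$$\sqrt H/500\ \le\ G(H)\ \le\ 240\sqrt H.$$

*The same bounds hold for the supremum of $\mathrm{GOPT}-\mathrm{LP}$ over all instances with $h\le1$ and $\mathrm{LP}=H$.*

## 5. The linear programming bound without guillotine constraints

In the instances of Theorem 1, the whole gap between LP and GOPT is due to the guillotine constraints. One might hope that unrestricted patterns always come much closer to LP. This section shows that they do not.

### 5.1. Existing results

When all items have height 1, strip packing is one-dimensional bin packing. The gap $\mathrm{OPT}-\mathrm{LP}$ is then $O(\log^2\mathrm{LP})$ by Karmarkar and Karp [11], and $O(\log \mathrm{LP})$ by Hoberg and Rothvoss [9]. A recent preprint [15] shows that it is unbounded.

For arbitrary heights, Jansen and Solis-Oba [10] obtain height $(1+\varepsilon)\mathrm{OPT}+h$ in polynomial time for each fixed $\varepsilon$. By Corollary 1, this guarantee cannot be met with guillotine patterns when $\varepsilon$ is small. Seiden and Woeginger [17] showed that three guillotine stages suffice for asymptotic ratio 1, whereas two do not. Khan et al. [13] study approximation ratios relative to GOPT, and Becker et al. [1] compare mixed integer models of guillotine cutting.

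### 5.2. A new lower bound

The construction has two ingredients. The widths are chosen so that only prescribed combinations of items fill the strip exactly, and each combination is soon used up. This relies on the convexity idea of Behrend [2]. The heights are chosen so that two items rarely end together, which makes changes of combination wasteful.

**Theorem 3.** *For every $\varepsilon>0$ there are instances with $h=1$ and arbitrarily large LP such that $\mathrm{OPT}\ge\mathrm{LP}+\mathrm{LP}^{1/2-\varepsilon}$.*

**Proof.** Fix an integer $D\ge2$ and let $q$ be a large integer. Put $Q=\{0,\dots,q-1\}^D$ and $m=q^D$. Each item has a *family* $a\in\{0,\dots,D\}$ and an *index* $\theta\in Q$. All dimensions are integers until the final rescaling.

*Widths.* Define

$$\omega_a=(D+2)^{D+1}+(D+2)^a,\qquad \Omega=\sum_{a=0}^D\omega_a,$$

$$\kappa(\theta)=\sum_{s=1}^D\theta_s(Dq)^{s-1}+\|\theta\|^2(Dq)^D,$$

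where $\|\cdot\|$ is the Euclidean norm. For $a\ge1$ let $u_a(\theta)=\theta_a$ and $v_a(\theta)=\kappa(\theta)$. Let $u_0(\theta)=-\sum_s\theta_s$ and $v_0(\theta)=-D\kappa(\theta)$. Set

$$\Delta=4(D+2)D^2q^2(Dq)^D,\qquad U=4(D+2)Dq\,\Delta,\qquad W=U\Omega.$$

An item of family $a$ and index $\theta$ has width

$$w_a(\theta)=U\omega_a+\Delta u_a(\theta)+v_a(\theta)>0.$$

Note that $\sum_aw_a(\theta)=W$ for every $\theta$.

We need two properties of a set of items whose total width is $W-z$ with $z\ge0$.

- **(P1)** If $z<\Delta/2$, the set has exactly one item of each family, and their $u$-values sum to 0.
- **(P2)** If $z=0$, these items all have the same index.

To prove them, note that $\kappa(\theta)<Dq^2(Dq)^D$. For any $D+2$ or fewer items we thus have $|\sum v|\le\Delta/4$ and $\Delta|\sum u|\le U/4$. Any $D+2$ items have $\sum\omega>\Omega$, so their total width exceeds $W$. The set therefore has at most $D+1$ items.

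If $z<\Delta/2$, the same estimates force first $\sum\omega=\Omega$ and then $\sum u=0$. Reading $\sum\omega=\Omega$ in base $D+2$ shows that each family occurs once. This proves (P1).

If $z=0$, then also $\sum v=0$. Let $\theta^a$ be the index of the item of family $a$. Reading $\sum_{a\ge1}\kappa(\theta^a)=D\kappa(\theta^0)$ in base $Dq$, where the first $D$ digits produce no carry, gives

$$\sum_{a\ge1}\theta^a=D\theta^0,\qquad \sum_{a\ge1}\|\theta^a\|^2=D\|\theta^0\|^2.$$

Hence $\sum_{a\ge1}\|\theta^a-\theta^0\|^2=0$, which proves (P2).

*Heights and multiplicities.* Let

$$Z=2D(D+1)+4,\qquad p=(6DZ+4)\Delta,\qquad K=5\Delta p.$$

Items of family $a$ have height $p+a$, so $h=p+D$. For each family $a$, list the $m$ indices by nonincreasing $w_a$. For the $i$-th index, create

$$\lfloor iK/(p+a)\rfloor-\lfloor(i-1)K/(p+a)\rfloor$$

items. The items of one family and one index have total height at most $K+h\le2K$. The items of the first $i$ indices of family $a$ have total height in $(iK-h,\,iK]$.

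For each $\theta$, take a band of height $K$ with one place of width $w_a(\theta)$ for each $a$. Slice the items of family $a$ into the places of that family, both taken by nonincreasing width. The items of the $i$-th index use only the first $i$ places, so they fit. Thus $\mathrm{LP}\le mK$.

By summation by parts, family $a$ has area at least $K\sum_\theta w_a(\theta)-hW$. Therefore

$$\mathrm{LP}\le mK,\qquad S/W\ge mK-(D+1)h\ge(m-1)K. \tag{9}$$

*Waste in a window.* Consider an optimal pattern. Since the heights are integers, rounding all ordinates down keeps it feasible, so we may assume they are integers. Divide the strip into rows of height 1. Call a row *regular* if its waste is less than $\Delta/2$. By (P1), a regular row has a *profile* $(u_0,\dots,u_D)$, formed by the $u$-values of its items, and the entries sum to 0.

We claim that every window of $ZK$ consecutive rows has waste at least $\Delta^2/2$.

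Suppose that some window has less. It then has fewer than $\Delta$ irregular rows. Since wastes are integers, it also has fewer than $K$ rows with positive waste. Let $P=D(D+1)/2$, so that $Z=4(P+1)$. Choose $P+1$ intervals of $3K$ rows in the window, separated from each other by $K$ rows.

Each interval has more than $2K$ rows without waste. By (P2), each such row has a common index. One index accounts for at most $2K$ of these rows, so two different indices occur, and hence two different profiles. The interval therefore contains regular rows $y<y'$ that have different profiles and no regular row between them. We have $y'-y\le\Delta$.

Both profiles sum to 0, so they differ in at least two families. In each of these families, the item in row $y'$ starts in $(y,y']$. Associate one such pair of families with the interval.

There are only $P$ pairs of families, so two intervals receive the same pair $\{a,b\}$. Let $y_1'<y_2'$ be their rows $y'$, and put $T=y_2'-y_1'$. Then $K\le T\le ZK$.

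List, from bottom to top, the items of family $a$ that occur in regular rows from $y_1'$ to $y_2'$. Let $s_0<\dots<s_i$ be their starting rows. Two consecutive items of the list either leave a vertical gap or share some rows. In both cases there are $|s_{k+1}-s_k-(p+a)|$ such rows, and they are irregular. They lie between the last regular row of the first item and the first regular row of the second, so no row is counted twice. Hence

$$|s_i-s_0-i(p+a)|<\Delta.$$

Since $s_0\in(y_1'-\Delta,y_1']$ and $s_i\in(y_2'-\Delta,y_2']$, we get $|T-i(p+a)|<2\Delta$. In the same way, $|T-j(p+b)|<2\Delta$ for some integer $j$. Consequently

$$|i(p+a)-j(p+b)|<4\Delta. \tag{10}$$

The bounds $K\le T\le ZK$ imply $4\Delta\le i,j\le6Z\Delta$. If $i=j$, the left side of (10) equals $i|a-b|\ge4\Delta$. If $i\ne j$, it is at least $p-6DZ\Delta=4\Delta$. Both cases contradict (10), and the claim is proved.

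*Conclusion.* By (9), the pattern contains $\lfloor(m-1)/Z\rfloor$ disjoint windows. Adding their waste to $S$ and using (9) again,

$$\mathrm{OPT}-\mathrm{LP}\ \ge\ \Big\lfloor\frac{m-1}{Z}\Big\rfloor\frac{\Delta^2}{2W}-(D+1)h.$$

Keep $D$ fixed and let $q\to\infty$. Then $\Delta=\Theta(q^{D+2})$, $h=\Theta(\Delta)$, $W=\Theta(q\Delta)$ and $K=\Theta(\Delta^2)$. After dividing all heights by $h$, we obtain

$$\mathrm{LP}=\Theta(q^{2D+2}),\qquad \mathrm{OPT}-\mathrm{LP}=\Omega(q^{D-1}),$$

where $\Omega(\cdot)$ is the asymptotic notation. It suffices to choose $D$ with $(D-1)/(2D+2)>1/2-\varepsilon$. □

### 5.3. Extension to parallel jobs

Read item $i$ as a job that needs $w_i$ of $W$ machines, not necessarily adjacent, for an uninterrupted time $h_i$. Every pattern is a schedule, and LP is a lower bound on the makespan. Theorem 2 thus gives the same guarantee for this scheduling problem.

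The proof of Theorem 3 never uses the horizontal positions of the items. Its lower bound therefore holds for the optimal makespan as well.

## 6. Conclusion

On a long roll, with item heights at most 1 and no rotation, guillotine constraints cost $\Theta(\sqrt H)$ in the worst case. Six stages and trimming are enough to achieve this order, and the pattern can be found in polynomial time. The Gilmore–Gomory bound is always within $O(\sqrt H)$ of the guillotine optimum. By Theorem 1, no lower bound that is also valid for non-guillotine patterns has a better worst-case order.

Three questions remain open. The first is the constant in Corollary 2, where our two bounds are far apart. The second is the exact order of $\mathrm{OPT}-\mathrm{LP}$, for which we have determined only the exponent. The third is whether a polynomial algorithm can come within $o(\sqrt H)$ of GOPT itself. The analysis of such an algorithm would need a lower bound that uses the guillotine constraints, as the model of [3] does.
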